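\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools,cite}
\let\labelindent\relax
\usepackage{enumitem}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\cco}{\overline{\mathrm{co}}\,}

\begin{document}
\title{Parameter variation from noise:\\
LPV embeddings with recurrent scheduling maps are lossless for global stabilization by finite-mode feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A nonlinear system can be controlled from data by embedding it in a \emph{linear parameter-varying} (LPV) system, in which a known function of the state is replaced by a freely varying scheduling signal. This relaxation is generally regarded as conservative. We prove a converse for discrete-time systems with \emph{recurrent} scheduling maps, which include all continuous periodic and almost periodic maps. For persistently exciting data satisfying a strict noise bound, the data are informative for global exponential stabilization of the nonlinear system, with some tolerance to disturbances, if and only if they are informative for its embedding. The optimal decay rates coincide. The controllers may be arbitrary state feedbacks with finitely many logic modes, and no Lyapunov function is presupposed. Although the unknown plant is constant, arbitrarily small uncertainty and disturbances suffice to make the state reproduce any finite scheduling pattern at large amplitude. For trigonometric scheduling maps and unrestricted causal controllers, including adaptive ones, we prove that the embedding must still be stabilizable on every hyperplane section of the scheduling range.
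\end{abstract}

\section{Introduction}
Many nonlinear systems can be written as $x_{k+1}=A(\psi(x_k))x_k+Bu_k$, with $A$ affine and $\psi$ a known bounded map. The \emph{linear parameter-varying} (LPV) approach replaces $\psi(x_k)$ by a measured signal $p_k$ that moves freely in the convex hull of the range of $\psi$~\cite{rugh,toth}. In return for the added trajectories, linear design tools become available. This trade is attractive in data-driven control, because the unknown coefficients enter linearly and the systems that explain a noisy experiment are described by a \emph{quadratic matrix inequality} (QMI)~\cite{informativity,qmi}. Gain-scheduled controllers for all these systems are obtained in~\cite{miller} with a common quadratic Lyapunov function. Verhoek, Eising, D\"orfler and T\'oth~\cite{source} use biquadratic Lyapunov forms, and apply them to a nonlinear plant scheduled by a sine and a cosine of its states.

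These methods rest on one implication: stability of the embedding gives stability of the origin of the nonlinear system~\cite{pitfalls}. When an LPV design fails, it is therefore unclear whether the data are insufficient or whether the embedding has discarded something that a nonlinear design could use. Better Lyapunov functions for the embedding cannot settle this. Classical converse theorems do not settle it either. They concern difference inclusions and time-varying nonlinearities~\cite{molchanov}, or systems whose scheduling is already free~\cite{blanchini,memory}. Here $\psi$ is a single known function, the plant is time-invariant, and the controller can influence $\psi(x_k)$.

In this paper, we show that the embedding discards nothing for a class of scheduling maps that contains the one in~\cite{source}. Our contributions, all for noisy, persistently exciting data and for global stabilization in discrete time, are the following:
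\begin{enumerate}[label={C\arabic*.}]
\item For recurrent scheduling maps and controllers with finitely many logic modes, informativity for exponential stabilization of the nonlinear system under small disturbances is equivalent to informativity for its embedding. The optimal rates agree (Theorem~\ref{thm:main}).
\item For unrestricted causal controllers and trigonometric scheduling maps, the embedding must be stabilizable on each hyperplane section of the scheduling range. In this sense, adaptation can remove at most one scheduling dimension (Theorem~\ref{thm:causal} and Corollary~\ref{cor:causal}).
\item For affine gain scheduling and smooth periodic maps satisfying a rank condition, neither disturbances nor a decay rate are needed. If all compatible nonlinear closed loops have bounded trajectories, then the embedding of the true closed loop is exponentially stable (Theorem~\ref{thm:bounded}).
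\end{enumerate}
To our knowledge, these are the first converse results of this kind for a fixed scheduling map. Our construction of a norm from causal strategies follows~\cite{memory}, and our controller adapts the switching schemes of~\cite{fu,shakouri}. The main new step is the passage from the nonlinear system to free scheduling.

Section~\ref{s:prelim} states the problem and Section~\ref{s:tools} collects two tools. Section~\ref{s:main} proves the equivalence, and Section~\ref{s:ext} presents C2 and C3. Section~\ref{s:ex} gives examples, which show that neither noise nor recurrence can be dropped. Section~\ref{s:concl} concludes.

\subsubsection*{Notation}
We write $|\cdot|$ for the Euclidean and the spectral norm, $\Ball(x,r)$ for a closed ball, and $\cco$ for the closed convex hull. The symbols $\otimes$, $\#$ and $\E$ denote Kronecker product, cardinality and expectation. The letter $C$ stands for positive constants that may change from line to line.

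\section{Preliminaries}\label{s:prelim}
\subsection{System definition}
Let $\psi:\R^n\to\R^{n_p}$, $n_p\ge1$, be known, continuous and bounded. The data-generating system is
\begin{equation}\label{eq:nl}
x_{k+1}=A(\psi(x_k))x_k+Bu_k+w_k,
\end{equation}
where $u_k\in\R^{n_u}$ and $A(p)=A_0+\sum_{i=1}^{n_p}p_iA_i$. Its \emph{embedding} is
\begin{equation}\label{eq:lpv}
x_{k+1}=A(p_k)x_k+Bu_k+w_k,
\end{equation}
with arbitrary $p_k\in\PP:=\cco\psi(\R^n)$. Setting
\[
Z=\begin{bmatrix}A_0&\cdots&A_{n_p}&B\end{bmatrix},\quad
z(x,u)=\begin{bsmallmatrix}x\\ \psi(x)\otimes x\\ u\end{bsmallmatrix},
\]
we can write~\eqref{eq:nl} as $x_{k+1}=Zz(x_k,u_k)+w_k$.

The matrix $Z$ is constant and unknown. An experiment provides a matrix $\Phi$ with columns $z(x_k,u_k)$ and a matrix $X_+$ with columns $x_{k+1}$. As in~\cite{qmi,source}, the matrix $W$ of noise samples satisfies
\begin{equation}\label{eq:qmi}
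\begin{bmatrix}I\\ W^\top\end{bmatrix}^{\!\top}
\begin{bmatrix}\Pi_{11}&\Pi_{12}\\ \Pi_{12}^\top&\Pi_{22}\end{bmatrix}
\begin{bmatrix}I\\ W^\top\end{bmatrix}\succeq0 .
\end{equation}
The set $\Sigma$ of \emph{compatible} systems consists of all $Z$ for which $W=X_+-Z\Phi$ satisfies~\eqref{eq:qmi}.

\begin{assumption}\label{ass:data}
$\Phi$ has full row rank, $\Pi_{22}\prec0$, and the true noise satisfies~\eqref{eq:qmi} strictly.
\end{assumption}

It follows that $\Sigma$ is compact and convex, with the true system in its interior. We use nothing else about $\Sigma$, which may be arbitrarily small. The rank condition also shows that $\psi$ is not constant, so $\PP$ has at least two extreme points.

Call $p$ a \emph{recurrent value} of $\psi$ if, for every $\eta>0$, there is an $H$ such that every ball of radius $H$ contains an $x$ with $|\psi(x)-p|<\eta$. These values form a closed set $\mc R\subseteq\PP$.

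\begin{assumption}\label{ass:rec}
The map $\psi$ is \emph{recurrent}, meaning that every extreme point of $\PP$ belongs to $\mc R$.
\end{assumption}

For an almost periodic map in the sense of Bohr, $\mc R$ is the closure of the range, and so Assumption~\ref{ass:rec} holds. This covers every continuous function of finitely many terms $\sin(\omega^\top x)$ and $\cos(\omega^\top x)$, with arbitrary frequency vectors $\omega$.

\subsection{Problem statement}
A \emph{causal controller} chooses $u_k$ as any function of $x_0,p_0,\dots,x_k,p_k$. A \emph{finite-mode controller} has the form
\begin{equation}\label{eq:ctrl}
u_k=\kappa(s_k,x_k,p_k),\qquad s_{k+1}=\sigma(s_k,x_k,p_k),
\end{equation}
where $s_k$ lies in a finite set and $s_0$ is fixed. The maps $\kappa$ and $\sigma$ are arbitrary and need not even be measurable. In particular, every static nonlinear feedback is included. When a controller is applied to~\eqref{eq:nl}, it receives $p_k=\psi(x_k)$.

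\begin{defn}\label{def:stab}
Let $\rho\in(0,1)$. A controller \emph{stabilizes the compatible nonlinear systems} with rate $\rho$ if there are $c\ge1$, $\gamma\ge0$ and $\bar w>0$ such that
\begin{equation}\label{eq:nlstab}
|x_k|+|u_k|\le c\rho^k|x_0|+\gamma,\qquad k\ge0,
\end{equation}
along~\eqref{eq:nl}, for all $Z\in\Sigma$, all $x_0$, and all disturbances with $|w_k|\le\bar w$. It \emph{stabilizes the compatible embeddings} with rate $\rho$ if there are $c,\gamma$ such that
\begin{equation}\label{eq:lpvstab}
|x_k|+|u_k|\le c\rho^k|x_0|+\gamma\sup\nolimits_j|w_j|,\qquad k\ge0,
\end{equation}
along~\eqref{eq:lpv}, for all $Z\in\Sigma$, all $x_0$, all scheduling sequences in $\PP$, and all bounded disturbances.
\end{defn}

The data are \emph{informative} for either objective, within a class of controllers, if a controller in that class achieves it. The second objective implies the first. The first is much weaker on its face: the scheduling is tied to the state, $\bar w$ may be tiny, and only convergence to a bounded set is required. We ask whether informativity for the first objective nevertheless implies informativity for the second.

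\section{Control norms and scheduling trees}\label{s:tools}
For a nonempty set $\mc Q\subseteq\PP$, let $\rho_*(Z,\mc Q)$ be the infimum of all $\rho>0$ for which some norm $V$ on $\R^n$ satisfies
\begin{equation}\label{eq:norm}
\min_uV(A(p)x+Bu)\le\rho V(x)\quad\forall x\in\R^n,\ p\in\mc Q.
\end{equation}
Thus $\rho_*(Z,\PP)<1$ says that the embedding has a control Lyapunov function that is a norm.

We obtain such norms from finite families of trajectories. Fix $Z$, $c$, $\rho$, a finite set $\mc P\subseteq\PP$, and a horizon $T$. A \emph{tree} assigns a state $y_\pi$ and an input $v_\pi$ to every word $\pi=(p_0,\dots,p_k)\in\mc P^{k+1}$, $0\le k\le T$. Write $\pi p$ for $\pi$ followed by $p$. An \emph{$\varepsilon$-tree} rooted at a unit vector $y$ satisfies, for all $\pi$ and $p\in\mc P$,
\begin{subequations}\label{eq:tree}
\begin{align}
|y_{(p)}-y|&\le\varepsilon,\label{eq:t1}\\
|y_{\pi p}-A(p_k)y_\pi-Bv_\pi|&\le\varepsilon\qquad(k<T),\label{eq:t2}\\
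|y_\pi|+|v_\pi|&\le c\rho^k+\varepsilon.\label{eq:t3}
\end{align}
\end{subequations}
Causality is built in, since $v_\pi$ does not depend on the next scheduling value. The following is a finite-horizon version of the value-function argument in~\cite[Thm.~5]{memory}.

\begin{lem}\label{lem:norm}
Let $\varnothing\ne\mc Q\subseteq\PP$. If $\varepsilon$-trees exist for all finite $\mc P\subseteq\mc Q$, all $T$, all unit $y$ and all $\varepsilon>0$, then $\rho_*(Z,\cco\mc Q)\le\rho$.
\end{lem}
\begin{proof}
By compactness, $0$-trees exist. Choose increasing finite sets $\mc P_T\subseteq\mc Q$ whose union is dense in $\mc Q$. For $y\in\R^n$, let $V_T(y)$ be the infimum of $\max_\pi\rho^{-k}|y_\pi|$ over the trees on $\mc P_T$ with horizon $T$ that satisfy~\eqref{eq:t1} and~\eqref{eq:t2} with $\varepsilon=0$. These constraints are linear and $|y|\le V_T(y)\le c|y|$, so $V_T$ is a norm. The $V_T$ increase to a norm $V$.

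Let $p\in\mc P_T$. The words starting with $p$ form a tree of horizon $T-1$ rooted at $A(p)y+Bv_{(p)}$. Hence some $\xi_T\in A(p)y+\operatorname{im}B$ satisfies $V_{T-1}(\xi_T)\le\rho V(y)$. The $\xi_T$ are bounded, and any limit point $\xi$ satisfies $V(\xi)\le\rho V(y)$. This proves~\eqref{eq:norm} on $\bigcup_T\mc P_T$. Its left-hand side is convex and continuous in $p$, so it holds on $\cco\mc Q$.
\end{proof}

We also need an elementary equidistribution estimate.

\begin{lem}\label{lem:gauss}
Let a measurable set $E\subseteq\R^d$ occupy the same fraction $\beta$ of every cube of a grid with side $H$. If $X$ is a centered Gaussian vector with covariance $\Gamma\succeq\tau^2I$, then $|\Pr(X\in E)-\beta|\le dH/\tau$.
\end{lem}
\begin{proof}
Let $f$ be the density of $X$ and $\bar f$ its average on each cube. Then $\int_E\bar f=\beta$. The Poincar\'e inequality on cubes gives $\|f-\bar f\|_{L^1}\le H\sum_i\|\partial_if\|_{L^1}$, and $\|\partial_if\|_{L^1}=\E|(\Gamma^{-1}X)_i|\le1/\tau$.
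\end{proof}

\section{Losslessness of the embedding}\label{s:main}
\subsection{From the nonlinear system to free scheduling}
If the disturbance could be as large as the gaps between recurrences of $\psi$, it could select the next scheduling value directly. The same would hold at large states if $Z$ could change at every step. We have neither freedom.

Instead, we use that a small disturbance changes $\psi(x_k)$ slightly, which moves $x_{k+1}$ a long way when $x_k$ is large. The controller sees this change and can cancel it for a particular plant. We show that it cannot do so for a typical compatible plant, except on a sparse set of states, and that it cannot force the state into this set.

\begin{prop}\label{prop:tree}
Let Assumptions~\ref{ass:data} and~\ref{ass:rec} hold, and let a finite-mode controller achieve~\eqref{eq:nlstab}. Then $\varepsilon$-trees with the same $c,\rho$ exist for every $Z^*\in\Sigma$, finite $\mc P\subseteq\mc R$, horizon $T$, unit $y$ and $\varepsilon>0$.
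\end{prop}
\begin{proof}
Put $r=\bar w/2$. Fix $\eta\in(0,\frac12)$ so small that every $p\in\mc P$ has a recurrent value $p'$ with $|p'-p|\ge2\eta$. This is possible because $\mc R$ has at least two points. We work at an amplitude $\lambda\to\infty$. Constants $C$ may depend on everything except $\lambda$.

\emph{Step 1: Targets.}
Choose $H_0$ such that, for each $p\in\mc P$, every ball of radius $H_0$ contains points $x,x'$ with $|\psi(x)-p|<\eta/2$ and $|\psi(x')-p'|<\eta$. Follow the segment from $x$ to $x'$ until $|\psi-p|$ first equals $\eta$, and cut this part into $\lceil2H_0/r\rceil$ equal pieces. On one piece, the values of $\psi$ at the endpoints differ by at least
\[
a:=\eta/(2\lceil2H_0/r\rceil).
\]
This piece has length at most $r$, and $|\psi-p|\le\eta$ on it.

Take a grid of side $H=2H_0+3r$, and apply this construction to the ball centered in each cube. Call one endpoint $g$ of the resulting piece the \emph{$p$-target} of the cube. The ball $\Ball(g,r)$ lies inside the cube. The union $E_p$ of these balls therefore occupies the same fraction $\beta>0$ of each cube.

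\emph{Step 2: Nodes.}
A \emph{node} is a triple $\nu=(s,p,g)$ of a mode, a value $p\in\mc P$ and a $p$-target. It is \emph{active} if $\eta\lambda\le|g|\le3c\lambda$. There are at most $C\lambda^n$ active nodes.

Partition $\R^{n_u}$ into $\{|u|>3c\lambda\}$ and sets of diameter at most $\eta\lambda$, with a number $J_0$ of parts that is independent of $\lambda$. Let $J=\lfloor\sqrt\lambda\rfloor$. By the intermediate value theorem, the piece attached to $\nu$ contains $JJ_0$ points whose $\psi$-values are pairwise at least $a/(JJ_0)$ apart. Select $J$ of them, $x_{\nu,1},\dots,x_{\nu,J}$, whose inputs
\[
u_{\nu,j}=\kappa(s,x_{\nu,j},\psi(x_{\nu,j}))
\]
lie in the same part. Set $z_{\nu,j}=z(x_{\nu,j},u_{\nu,j})$. None of these choices depends on the plant.

Given $Z$, call $\nu'=(s',q,g')$ a \emph{$q$-successor} of $\nu$ if, for some $j$,
\[
s'=\sigma(s,x_{\nu,j},\psi(x_{\nu,j})),\qquad |Zz_{\nu,j}-g'|\le r.
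\]
In that case, a disturbance of norm at most $\bar w$ takes the closed loop from $(s,x_{\nu,j})$ to any prescribed $(s',x_{\nu',j'})$.

\emph{Step 3: Most nodes have many successors.}
Let $Z$ have independent standard Gaussian entries. For an active $\nu$ and $q\in\mc P$, let $Y_{\nu,q}$ be the fraction of indices $j$ with $Zz_{\nu,j}\in E_q$.

Take $j\ne l$ and abbreviate $\psi_j=\psi(x_{\nu,j})$. Without its input rows, the matrix $[z_{\nu,j}\ z_{\nu,l}]$ differs by at most $C$ from
\[
\begin{bmatrix}1&1\\ \psi_j&\psi_l\end{bmatrix}\otimes g .
\]
The first factor is bounded, and the product of its two singular values is at least $|\psi_j-\psi_l|$. Hence, for large $\lambda$, the smallest singular value of $[z_{\nu,j}\ z_{\nu,l}]$ is at least $\sqrt\lambda/C$, whatever the inputs are. The Gaussian vector $(Zz_{\nu,j},Zz_{\nu,l})$ thus has covariance at least $(\lambda/C)I$. Lemma~\ref{lem:gauss}, applied to $E_q$ and to $E_q\times E_q$, gives
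\[
\E(Y_{\nu,q}-\beta)^2\le J^{-1}+C\lambda^{-1/2}\le C\lambda^{-1/2}.
\]
Let $\mc E$ be the set of active nodes with $Y_{\nu,q}<\beta/2$ for some $q$. By Chebyshev's inequality,
\begin{equation}\label{eq:exc}
\E\,\#\mc E\le C\lambda^{n-1/2}.
\end{equation}

\emph{Step 4: The closed loop cannot concentrate.}
For a $q$-target $g$, let $N_j(q,g)$ count the active nodes $\nu$ with $|Zz_{\nu,j}-g|\le r$. Define
\[
\Xi=\frac1J\sum_{j=1}^J\sum_{(q,g)}N_j(q,g)^2 .
\]
We bound $\Xi$ by counting pairs, as in Kaufman's proof of the projection theorem~\cite{kaufman}. A point lies within distance $r$ of at most one $q$-target for each $q$. The inner sum is therefore at most $\#\mc P$ times the number of ordered pairs of active nodes with
\[
|Z(z_{\nu,j}-z_{\nu',j})|\le2r .
\]
If the targets of $\nu,\nu'$ are $g,g'$, then $|z_{\nu,j}-z_{\nu',j}|\ge|g-g'|-2r$. So this event has probability at most $C(1+|g-g'|)^{-n}$. Each cube carries a bounded number of nodes, and summation yields
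\begin{equation}\label{eq:coll}
\E\,\Xi\le C\lambda^n\log\lambda .
\end{equation}

\emph{Step 5: Few nodes are blocked.}
Let $D_0=\varnothing$. Let $D_{t+1}$ consist of the active nodes that, for some $q\in\mc P$, have no $q$-successor outside $D_t$. If $\nu\in D_{t+1}\setminus\mc E$, then at least $\beta J/2$ indices $j$ lead from $\nu$ to a node in $D_t$. Summing $N_j(q,g)$ over $j$ and over the pairs $(q,g)$ that occur in $D_t$, the Cauchy--Schwarz inequality gives
\[
\tfrac12\beta J\,\#(D_{t+1}\setminus\mc E)\le J\sqrt{\Xi\,\#D_t}.
\]
With~\eqref{eq:exc} and~\eqref{eq:coll}, this implies
\[
\E\,\#D_{t+1}\le C\lambda^{n-1/2}+C\sqrt{\lambda^n\log\lambda\;\E\,\#D_t}.
\]
By induction, $\E\,\#D_T\le C\lambda^{n-3^{-T}}$. Markov's inequality shows that $\#D_T\le\lambda^n/\log\lambda$ with probability tending to one.

The set $\{Z\in\Sigma:|Z-Z^*|\le\eta\}$ has nonempty interior, so its probability is positive and independent of $\lambda$. For large $\lambda$, we can therefore fix one $Z$ in this set with $\#D_T\le\lambda^n/\log\lambda$.

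\emph{Step 6: The tree.}
For each $p\in\mc P$, the ball $\Ball(\lambda y,\eta\lambda)$ contains at least $\lambda^n/C$ $p$-targets. For large $\lambda$, one of them gives an active node $\nu_{(p)}=(s_0,p,g)\notin D_T$. Proceed recursively. If $\pi=(p_0,\dots,p_k)$ with $k<T$, and $\nu_\pi\notin D_{T-k}$ is active, choose for every $q$ a $q$-successor $\nu_{\pi q}\notin D_{T-k-1}$. Stop at inactive nodes.

By Step~2, each point $x_{\nu_\pi,j}$ is reached at time $k$ by an admissible closed-loop trajectory of the plant $Z$. Hence~\eqref{eq:nlstab} gives
\begin{equation}\label{eq:nodebound}
|x_{\nu_\pi,j}|+|u_{\nu_\pi,j}|\le c\rho^k\big((1+\eta)\lambda+r\big)+\gamma .
\end{equation}
For large $\lambda$, the right-hand side is below $3c\lambda-r$. Consequently, the inputs at each selected node differ by at most $\eta\lambda$, and each selected inactive node has $|g|<\eta\lambda$.

If $\nu_\pi$ is defined and active, with target $g$, put $(y_\pi,v_\pi)=(g,u_{\nu_\pi,1})/\lambda$. Otherwise put $(y_\pi,v_\pi)=0$. Compared with the true transitions divided by $\lambda$, we have changed the plant, the scheduling value, the input and the stopped states by at most $\eta$ each. All other changes are $O(1/\lambda)$. Thus~\eqref{eq:tree} holds for $Z^*$ with error at most $C_*\eta+O(1/\lambda)$, where $C_*$ depends only on $c$, $\PP$ and $Z^*$. Choose $\eta$ small and then $\lambda$ large.
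\end{proof}

\subsection{One controller for all compatible embeddings}
For the opposite direction, we switch among finitely many feedbacks, as is done for linear time-invariant plants in~\cite{fu,shakouri}. The supervisor in~\cite{shakouri} stores a real number. To stay within the class~\eqref{eq:ctrl}, we store only the order of magnitude of the state modulo an integer. This causes false alarms, but only after a decrease large enough to pay for a full switching cycle.

\begin{prop}\label{prop:switch}
Let Assumption~\ref{ass:data} hold, and let $\rho_*(Z,\PP)<\bar\rho\le1$ for all $Z\in\Sigma$. Then a finite-mode controller stabilizes the compatible embeddings with some rate $\rho<\bar\rho$.
\end{prop}
\begin{proof}
For each $Z$, choose a norm satisfying~\eqref{eq:norm} with a factor below $\bar\rho$, and a minimizing input orthogonal to $\ker B$. This feedback is bounded by $C|x|$, so it contracts the same norm by a factor below $\bar\rho$ for all nearby plants. By compactness, there are feedbacks $\kappa_1,\dots,\kappa_N$ and constants $C_0$ and $\mu\in(0,\bar\rho)$ such that each $Z\in\Sigma$ has a \emph{matching} feedback under which
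\[
|x_k|\le C_0\mu^k|x_0|+C_0\omega,\qquad\omega:=\sup\nolimits_j|w_j| .
\]
Take $\rho\in(\mu,\bar\rho)$ and integers $\tau,a\ge1$ with $C_0\mu^\tau\le2^{-a-2}$ and $2^{-a}\le\rho^\tau$. Use one feedback on each block of $\tau$ steps, and let $r_j=|x_{j\tau}|$. There are an integer $b\ge1$ and $d=C\omega$ such that $r_{j+1}\le2^{b-1}r_j+d$ for every feedback, and $r_{j+1}\le2^{-a-2}r_j+d$ for a matching one.

Let $m=(N+1)(a+b)+1$ and $e_j=\lfloor\log_2r_{j+1}\rfloor-\lfloor\log_2r_j\rfloor$, with $\lfloor\log_20\rfloor:=0$. At the end of block $j$, the controller moves cyclically to the next feedback exactly when $e_j$ is congruent modulo $m$ to one of $-a,\dots,b$. It stores the feedback index, a clock modulo $\tau$, a start-up flag, and $\lfloor\log_2r_j\rfloor$ modulo $m$. It is therefore a finite-mode controller.

Set $G=2^{a+b}$ and $D=2^{a+2}d$. Suppose $r_j>D$ and $r_{j+1}>0$. Then $r_{j+1}\le2^br_j$, so $e_j\le b$. For a matching feedback, $e_j\le-a-1$. It follows that $r_{j+1}\le2^{-a}f_jr_j$, where
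\[
f_j=\begin{cases}
1&\text{if no switch occurs},\\
G^{-N}&\text{if a matching feedback is left},\\
G&\text{at any other switch}.
\end{cases}
\]
Indeed, the first case forces $e_j\le-a-1$, and the second forces $e_j\le b-m$. The inequality is trivial if $r_{j+1}=0$.

Among any $N$ consecutive switches, one leaves a matching feedback. The product of the $f_j$ over consecutive blocks is thus at most $G^N$. Also, $r_j\le D$ implies $r_{j+1}\le2^bD$. Counting from the last such block, or from time zero, we get
\[
r_j\le G^N\big(\rho^{j\tau}r_0+2^bD\big).
\]
Within block $j$ we have $|x_k|+|u_k|\le C(r_j+\omega)$, which proves~\eqref{eq:lpvstab}.
\end{proof}

\subsection{The equivalence}
\begin{theorem}\label{thm:main}
Under Assumptions~\ref{ass:data} and~\ref{ass:rec}, the following are equivalent:
\begin{enumerate}[label={(\alph*)}]
\item Some finite-mode controller stabilizes the compatible nonlinear systems.
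\item Some finite-mode controller stabilizes the compatible embeddings.
\item $\rho_*(Z,\PP)<1$ for every $Z\in\Sigma$.
\end{enumerate}
In this case, the infimum of the achievable rates, in both (a) and (b), equals $\sup_{Z\in\Sigma}\rho_*(Z,\PP)$.
\end{theorem}
\begin{proof}
Assumption~\ref{ass:rec} gives $\cco\mc R=\PP$. If (a) holds with rate $\rho$, Proposition~\ref{prop:tree} and Lemma~\ref{lem:norm} give $\rho_*(Z,\PP)\le\rho$ on $\Sigma$, and hence (c). Proposition~\ref{prop:switch} with $\bar\rho=1$ shows that (c) implies (b). Since $\psi(x)\in\PP$, (b) implies (a) with the same rate. Finally, Proposition~\ref{prop:switch} applies to every $\bar\rho\le1$ above the supremum.
\end{proof}

For the gain-scheduled controllers of~\cite{source}, the equivalence holds for each controller separately.

\begin{cor}\label{cor:affine}
Let Assumptions~\ref{ass:data} and~\ref{ass:rec} hold, and let $K(p)$ be affine. The controller $u_k=K(p_k)x_k$ stabilizes the compatible nonlinear systems with rate $\rho$ if and only if it stabilizes the compatible embeddings with rate $\rho$.
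\end{cor}
\begin{proof}
Only necessity needs proof. The trees of Step~6 also satisfy $v_\pi-K(p_k)y_\pi\to0$ as $\lambda\to\infty$ and then $\eta\to0$. In the limit, with $M(p)=A(p)+BK(p)$, we obtain
\[
|M(p_{k-1})\cdots M(p_0)|\le c\rho^k
\]
for all $Z\in\Sigma$ and $p_j\in\mc R$. The product is affine in each $p_j$, so the bound extends to $\PP$. This implies~\eqref{eq:lpvstab}.
\end{proof}

\begin{rem}[On Theorem~\ref{thm:main}]\leavevmode
\begin{enumerate}[label={\roman*)}]
\item A single compatible system with $\rho_*(Z,\PP)\ge1$ excludes~\eqref{eq:nlstab} for every static nonlinear feedback, however it is designed.
\item Proposition~\ref{prop:tree} uses only a finite horizon. It therefore also covers time-varying $\kappa$ and $\sigma$, by adding a clock to the mode.
\item The result concerns global stabilization. The proof uses large initial states and makes no claim about designs on a prescribed bounded region.
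\end{enumerate}
\end{rem}

\section{Other controllers and stability notions}\label{s:ext}
\subsection{Unrestricted causal controllers}
A controller with real-valued memory can identify $Z$ online, and it may then be able to choose the next scheduling value. However, scheduling values near a hyperplane reveal little about the coefficients in the transverse direction. We exploit this by revising the plant while keeping it consistent with the observed past, a device familiar from work on the limits of feedback~\cite{xie}.

For an affine function $\ell:\R^{n_p}\to\R$, define
\[
\mc R_\ell=\{p:\ell(p)=0\}\cap\overline{\{p\in\mc R:\ell(p)\ne0\}} .
\]

\begin{theorem}\label{thm:causal}
Let Assumption~\ref{ass:data} hold, and let a causal controller stabilize the compatible nonlinear systems with rate $\rho$. Then $\rho_*(Z,\cco\mc R_\ell)\le\rho$ for all $Z\in\Sigma$ and all affine $\ell$ with $\mc R_\ell\ne\varnothing$.
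\end{theorem}
\begin{proof}
Fix $Z^*\in\Sigma$, a finite $\mc P\subseteq\mc R_\ell$, a horizon $T\ge1$, a unit $y$ and $\eta\in(0,\frac12)$. Take an interior point $Z^0$ of $\Sigma$ within distance $\eta$ of $Z^*$.

For any $\beta_k>0$, the definition of $\mc R_\ell$ provides $\alpha_k,H_k>0$ and sets $X_{p,k}$, $p\in\mc P$, that meet every ball of radius $H_k$ and on which
\[
|\psi(x)-p|\le\eta,\qquad\alpha_k\le|\ell(\psi(x))|\le\beta_k .
\]
Choose these in the order $k=T,\dots,0$, so that
\begin{equation}\label{eq:scales}
\frac{3c\,H_{k+1}\beta_j}{\eta\,\alpha_k}\le\frac{\bar w}{T}\qquad\text{for }j<k<T .
\end{equation}

For large $\lambda$, we construct states along each word in $\mc P$, with $x_k$ depending only on $p_0,\dots,p_k$. Take $x_0\in X_{p_0,0}$ within $H_0$ of $\lambda y$. Suppose $x_0,\dots,x_k$ and $Z^k$ are given, with $k<T$. Stop if $|x_k|<\eta\lambda$. Otherwise let $u_k$ be the controller's response to these states, and put $z_k=z(x_k,u_k)$. Choose $x_{k+1}\in X_{p_{k+1},k+1}$ within $H_{k+1}$ of $Z^kz_k$. Obtain $Z^{k+1}$ from $Z^k$ by adding $\ell(p)\Delta_k$ to $A(p)$, where
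\[
\Delta_k=\frac{(x_{k+1}-Z^kz_k)\,x_k^\top}{\ell(\psi(x_k))\,|x_k|^2},\qquad
|\Delta_k|\le\frac{H_{k+1}}{\alpha_k\eta\lambda}.
\]
Then $x_{k+1}=Z^{k+1}z_k$. Moreover, $Z^{k+1}=Z^0+O(1/\lambda)$ belongs to $\Sigma$.

We claim that $x_0,\dots,x_k$ is an admissible closed-loop trajectory of $Z^k$. By~\eqref{eq:nlstab}, the claim implies
\[
|x_j|+|u_j|\le c\rho^j(\lambda+H_0)+\gamma\le3c\lambda,\qquad j\le k .
\]
To prove it inductively, note that the disturbance at step $j$ is zero for the plant $Z^{j+1}$. Each later revision $\Delta_k$ changes it by at most $\beta_j|\Delta_k||x_j|$, which is at most $\bar w/T$ by~\eqref{eq:scales}. There are fewer than $T$ such revisions. They do not change the inputs, which depend only on the states. This proves the claim.

Assign $(x_k,u_k)/\lambda$ to the word $(p_0,\dots,p_k)$, and assign zero from a stop onwards. This is a tree for $Z^*$ with error at most $C_*\eta+O(1/\lambda)$, where $C_*$ depends only on $c$, $\PP$ and $Z^*$. Lemma~\ref{lem:norm} concludes the proof.
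\end{proof}

\begin{cor}\label{cor:causal}
In the setting of Theorem~\ref{thm:causal}, let $\psi$ be real-analytic and almost periodic, e.g., a trigonometric polynomial.
\begin{enumerate}[label={\roman*)}]
\item If a nonempty set $\mc Q\subseteq\overline{\psi(\R^n)}$ lies in a hyperplane, then $\rho_*(Z,\cco\mc Q)\le\rho$ for all $Z\in\Sigma$. This applies to any $n_p$ values of $\psi$.
\item If $\overline{\psi(\R^n)}=\mc Q'\times[-1,1]$ and $Z\in\Sigma$ has $A_{n_p}=0$, then $\rho_*(Z,\PP)\le\rho$.
\end{enumerate}
\end{cor}
\begin{proof}
Let $\ell$ be nonconstant. Since $\Phi$ has full row rank, $\ell\circ\psi$ is not identically zero. By analyticity, it is nonzero on a dense set. As $\mc R=\overline{\psi(\R^n)}$, we get $\mc R_\ell=\mc R\cap\{\ell=0\}$, which gives i). For ii), take $\mc Q=\mc Q'\times\{0\}$.
\end{proof}

By ii), one independent scheduling function that the true plant does not use makes stabilizability of its full embedding necessary for \emph{every} causal controller.

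\subsection{Stability without disturbances}
For gain-scheduled controllers, the converse does not depend on the disturbance or on the exponential bound in Definition~\ref{def:stab}.

\begin{theorem}\label{thm:bounded}
Let Assumption~\ref{ass:data} hold and let $\psi(x)=\varphi(\Omega x)$. Here $\Omega\in\R^{d\times n}$ has full row rank, and $\varphi$ is $C^1$ and $2\pi$-periodic in each variable, with $\operatorname{rank}D\varphi=d$ on a dense set. Let $K(p)$ be affine. Suppose that, for every $Z\in\Sigma$, every trajectory of~\eqref{eq:nl} with $u_k=K(\psi(x_k))x_k$ and $w\equiv0$ is bounded. Then, for every interior point $Z$ of $\Sigma$, and in particular for the true plant,
\[
x_{k+1}=\big(A(p_k)+BK(p_k)\big)x_k
\]
is exponentially stable, uniformly over all sequences in $\PP$.
\end{theorem}

The proof, given in the Appendix, constructs a diverging nonlinear trajectory that follows a destabilizing scheduling sequence forever.

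\section{Examples}\label{s:ex}
\subsection{Biquadratic Lyapunov forms}
The example in~\cite{source} uses $\psi(x)=\delta\,[\sin x_1\ \ \cos x_2]^\top$. This map meets the conditions on $\psi$ in all our results, with $\Omega=I$. For data satisfying Assumption~\ref{ass:data}, Corollary~\ref{cor:affine} shows that the embedding excludes no affine gain that achieves~\eqref{eq:nlstab}.

Such a gain can still be excluded by the Lyapunov test. With $L_p=\begin{bsmallmatrix}1\\p\end{bsmallmatrix}\otimes I$ and closed-loop matrix $M(p)=\mc ML_p$, the test in~\cite{source} requires an $F\succ0$ with $F\succ L_p\mc MF\mc M^\top L_p^\top$ on $\PP$. For small $\epsilon>0$, the matrix $Y=\mc MF\mc M^\top+\epsilon I$ then satisfies $F\succ L_pYL_p^\top$, and hence
\[
Y\succ\mc MF\mc M^\top\succeq M(p)YM(p)^\top .
\]
So the test forces each compatible closed loop to have its own scheduling-independent quadratic Lyapunov function. In this example, any conservatism within the class of affine gains lies in the certificate.

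\subsection{Noise cannot be dropped}
Consider, with $p_k=\sin x_{1,k}$,
\[
x_{k+1}=\frac34\begin{bmatrix}0&0&0\\0&0&1+p_k\\0&1-p_k&0\end{bmatrix}x_k+\begin{bmatrix}1\\0\\0\end{bmatrix}u_k+w_k .
\]
Every frozen system is stable. With $u\equiv0$ and $\bar w=1/4$, we have $|p_k|\le1/4$ for $k\ge1$, so the system matrix has norm at most $15/16$. Thus~\eqref{eq:nlstab} holds for this single plant. However, alternating $p_k=\pm1$ makes the unactuated states grow by $3/2$ per step. Hence $\rho_*(Z,\PP)\ge3/2$, and the embedding is conservative when the model is known exactly.

By Theorem~\ref{thm:main}, no data set from this plant satisfying Assumption~\ref{ass:data} is informative for finite-mode stabilization, however small the noise. This is so even though the input acts directly on the argument of the sine. If the model class also contains the scheduling function $\sin(\sqrt2\,x_1)$, then Kronecker's theorem and Corollary~\ref{cor:causal} exclude all causal controllers.

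\subsection{Recurrence cannot be dropped}
For the equivalence to hold on all uncertainty sets, $\psi$ must approach every extreme point of $\PP$ at infinity in every open cone.

\begin{prop}\label{prop:cone}
Suppose there are an extreme point $p^*$ of $\PP$, a unit vector $e$ and $\eta>0$ such that $|\psi(x)-p^*|\ge\eta$ whenever $|x|\ge1/\eta$ and $\big|x/|x|-e\big|\le\eta$. Then there is a ball $\Sigma$ of positive radius for which (a) of Theorem~\ref{thm:main} holds and (c) fails.
\end{prop}
\begin{proof}
The point $p^*$ lies outside the convex hull of the compact set $\PP'=\{p\in\PP:|p-p^*|\ge\eta\}$. By separation, there are an affine $a$ and $\delta\in(0,\frac12]$ with $a(\PP)=[\frac12,1]$ and $a\le1-\delta$ on $\PP'$. Let $Z^*$ have $A(p)=-a(p)ee^\top$ and $B=0$. Then $\rho_*(Z^*,\PP)\ge1$.

Let $\Sigma=\Ball(Z^*,\epsilon)$, $u\equiv0$ and $\bar w=1$. If $|x_0|\ge1/\epsilon$, then $x_k=t_ke+O(\epsilon|x_0|)$ for $k=1,2,3$, where $t_0=e^\top x_0$ and $t_{k+1}=-a(\psi(x_k))t_k$. If $|t_0|\le|x_0|/2$, then $|t_3|\le|x_0|/2$. Otherwise $t_1$ or $t_2$ is at least $|x_0|/8$. For small $\epsilon$, the corresponding state has its $\psi$-value in $\PP'$, so $|t_3|\le(1-\delta)|x_0|$. Hence, for small $\epsilon$, we have $|x_3|\le(1-\delta/2)|x_0|+C$ for all $x_0$. Iteration gives~\eqref{eq:nlstab}.
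\end{proof}

This applies to every nonconstant $\psi$ that has a limit at infinity in some open cone, such as a saturation, a sigmoid or a sinc function of a state.

\section{Conclusions}\label{s:concl}
For recurrent scheduling maps, noisy data permit global exponential stabilization of a nonlinear system by finite-mode feedback, with some tolerance to disturbances, exactly when they permit it for the LPV embedding. The uncertainty left by the data is enough to realize the scheduling variation that the embedding appears to add. For unrestricted causal controllers, we proved necessity on hyperplane sections of the scheduling range, and on the full range in the presence of an unused independent scheduling function. Whether the full equivalence holds for such controllers in general is not settled here. It would also be useful to determine the amplitude at which these obstructions first appear, which would give regional versions of the results.

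\appendix
We prove Theorem~\ref{thm:bounded}. The joint spectral radius of a bounded set of matrices is the maximal exponential growth rate of its products. It is unchanged by taking the closed convex hull, and it is below one exactly when the products decay uniformly exponentially. By the Berger--Wang theorem~\cite{berger}, if it exceeds one, then some finite product has spectral radius above one. Step~2 below is in the spirit of the anti-integrable limit~\cite{aubry}, with the amplitude of the state as the large parameter.

\begin{proof}[Proof of Theorem~\ref{thm:bounded}]
Write $M(p)=A(p)+BK(p)=M_0+\sum_ip_iM_i$. The linear map $Z\mapsto M$ is onto, so it sends the interior of $\Sigma$ to an open set $\mc U$. Suppose that $M(\PP)$ has joint spectral radius at least one for some $M\in\mc U$. After slightly scaling $M$, it exceeds one. Hence there are $\theta_0,\dots,\theta_{\tau-1}$ such that
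\[
\Theta(M)=M(\varphi(\theta_{\tau-1}))\cdots M(\varphi(\theta_0))
\]
has spectral radius above one on an open ball in $\mc U$. By continuity, we may assume that each $D\varphi(\theta_j)$ has rank $d$. We find an $M$ in this ball for which $f(x)=M(\psi(x))x$ has an unbounded orbit.

\emph{Step 1: A nondegenerate periodic direction.}
The derivative of $M(\varphi(\theta))y$ with respect to $\theta$ is
\[
E(\theta,y)=\begin{bmatrix}M_1y&\cdots&M_{n_p}y\end{bmatrix}D\varphi(\theta).
\]
With $y_0=y$ and $y_{j+1}=M(\varphi(\theta_j))y_j$, define
\[
\chi(M,y)=\prod_{j=0}^{\tau-1}\det\big(\Omega E(\theta_j,y_j)\big).
\]
This polynomial is homogeneous in $y$ of positive degree. Call $M$ degenerate if $\Theta(M)$ has a repeated eigenvalue, or a complex eigenvector $e$ with $\chi(M,e)=0$. By projective elimination, the degenerate $M$ form an algebraic set.

This set is proper. To see this, take $M_0=\operatorname{diag}(1,\dots,n)$ and $M_i=tN_i$ with $t\to0$. The eigenvalues of $\Theta$ are distinct, and suitably normalized eigenvectors tend to the coordinate vectors $e_l$. At these eigenvectors, $t^{-d\tau}\chi$ tends to a nonzero multiple of
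\[
\prod_j\det\big(\Omega\begin{bmatrix}N_1e_l&\cdots&N_{n_p}e_l\end{bmatrix}D\varphi(\theta_j)\big).
\]
By the rank assumptions, this is nonzero for all $l$ when the $N_i$ are generic.

We can thus shrink the ball so that it contains no degenerate $M$, and so that one continuous eigenvalue $\mu(M)$ has maximal modulus throughout. For some $M$ in the ball, $\arg\mu(M)\in\pi\mathbb Q$. Otherwise, by continuity, the argument would be a constant $\alpha\notin\pi\mathbb Q$. Since $\bar\mu$ is also an eigenvalue, the polynomial
\[
\det\big(\Theta(M)\otimes I-\mathrm e^{2\mathrm i\alpha}I\otimes\Theta(M)\big)
\]
would vanish on the ball and hence everywhere. This fails at $M(p)\equiv I$.

Fix such an $M$, an eigenvector $e$ for $\mu$, and an integer $h\ge1$ with $\mu^h$ real and positive. The polynomial
\[
(a,b)\mapsto\prod_{t=0}^{h-1}\chi\big(M,\Theta^t(a\operatorname{Re}e+b\operatorname{Im}e)\big)
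\]
is nonzero at $(1,\mathrm i)$, and so at some real $(a,b)$. Let $y_0=a\operatorname{Re}e+b\operatorname{Im}e$. Extend $\theta_k$ periodically, and put
\begin{gather*}
R_k=M(\varphi(\theta_k)),\qquad\varrho=|\mu|^{1/\tau}>1,\\
\bar y_k=\varrho^{-k}R_{k-1}\cdots R_0y_0,\qquad E_k=E(\theta_k,\bar y_k).
\end{gather*}
The vectors $\bar y_k$ are nonzero and periodic in $k$, and every $\Omega E_k$ is invertible. As $\Theta$ is diagonalizable,
\begin{equation}\label{eq:prod}
|R_{k-1}\cdots R_j|\le C\varrho^{k-j},\qquad k\ge j .
\end{equation}

\emph{Step 2: Shadowing.}
Choose $\delta_0>0$ and $L\ge|\Omega^\dagger|$, with $\Omega^\dagger$ a right inverse of $\Omega$, such that $|E-E_k|\le\delta_0$ implies
\begin{equation}\label{eq:cone}
|(\Omega E_k)^{-1}\Omega E-I|\le\tfrac12,\qquad|E(\Omega E)^{-1}|\le L .
\end{equation}
Choose $0<\delta<\frac12\min_k|\bar y_k|$ such that $|E(\theta,y)-E_k|\le\delta_0/2$ whenever $|\theta-\theta_k|\le\delta$ and $|y-\bar y_k|\le2\delta$. Let $\lambda_k=\lambda\varrho^k$ with $\lambda$ large. Below, constants do not depend on $k$ or $\lambda$.

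We construct $C^1$ maps $\Gamma_k$ from $\Ball(0,\delta)\subset\R^d$ to $\R^n$, and points $b_k\in\theta_k+2\pi\Z^d$, with
\begin{equation}\label{eq:patch}
\begin{gathered}
\Omega\Gamma_k(\xi)=b_k+\xi,\qquad|D\Gamma_k|\le L,\\
|\Gamma_k(0)-\lambda_k\bar y_k|\le\delta\lambda_k .
\end{gathered}
\end{equation}
Take $b_0$ within $\pi\sqrt d$ of $\lambda\Omega\bar y_0$, and set
\[
\Gamma_0(\xi)=\lambda\bar y_0+\Omega^\dagger(b_0-\lambda\Omega\bar y_0+\xi).
\]
Given $\Gamma_k$, let
\[
G(\xi)=f(\Gamma_k(\xi))=M(\varphi(\theta_k+\xi))\Gamma_k(\xi).
\]
For large $\lambda$, \eqref{eq:patch} gives $|\Gamma_k/\lambda_k-\bar y_k|\le2\delta$, and then $|DG/\lambda_k-E_k|\le\delta_0$. By~\eqref{eq:cone}, $\Omega G$ maps the open ball diffeomorphically onto a set containing the ball of radius $\lambda_k/C$ around $\Omega G(0)$. On the latter ball, $G\circ(\Omega G)^{-1}$ has derivative bounded by $L$. Choose $b_{k+1}$ within $\pi\sqrt d$ of $\Omega G(0)$, and define
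\[
\Gamma_{k+1}(\xi)=G\big((\Omega G)^{-1}(b_{k+1}+\xi)\big).
\]
The first two conditions in~\eqref{eq:patch} hold, and
\[
|\Gamma_{k+1}(0)-R_k\Gamma_k(0)|\le L\pi\sqrt d .
\]
Summing these errors with~\eqref{eq:prod}, and using $\varrho>1$, gives $|\Gamma_{k+1}(0)-\lambda_{k+1}\bar y_{k+1}|\le C\varrho^{k+1}$. So the third condition holds once $\lambda\ge C/\delta$.

Every point in the image of $\Gamma_{k+1}$ has a preimage under $f$ in the image of $\Gamma_k$. By compactness, some $x_0$ has $f^k(x_0)$ in the image of $\Gamma_k$ for all $k$. Then
\[
|f^k(x_0)|\ge\lambda\varrho^k(|\bar y_k|-2\delta)\to\infty .
\]
This is an unbounded trajectory of a compatible nonlinear closed loop, contrary to the hypothesis.
\end{proof}
\end{document}
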